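# GLOBAL OPTIMIZATION WITH POLYNOMIALS AND THE LIMITS OF LMI HIERARCHIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lower bounds on the infimum of a polynomial $p$ given by linear matrix inequality (LMI) relaxations whose constraints do not depend on $p$ and are otherwise arbitrary. On $\mathbb R^n$, no such relaxation improves on the sum-of-squares bound uniformly over the translates of any $p$. A sequence of relaxations converging for all $p$ of degree at most $2m$ exists if and only if $n\le2$, $m=1$, or $(n,2m)=(3,4)$. In all other cases, every sequence returns $-\infty$ at all orders for some polynomial that attains its minimum. On a semialgebraic set $K$, finite convergence is achievable in all degrees if and only if $\dim K\le2$. Convergence is achievable in all degrees if and only if $K$ has dimension at most two outside some ball. Finally, for fixed $n\ge3$, semialgebraic families of relaxations on $\mathbb R^n$ that may be tuned to $p$ need order $m^n$ real parameters to converge.

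**Key words.** global optimization, moment relaxations, sums of squares, spectrahedral shadows

**AMS subject classifications.** 90C22, 90C26, 14P10

## 1. Introduction

Let $p$ be a real polynomial in $n$ variables and let $K\subseteq\mathbb R^n$ be a nonempty semialgebraic set. We study the problems

$$\mathbb P\mapsto p^*:=\inf_{x\in\mathbb R^n}p(x),\qquad \mathbb P_K\mapsto p_K^*:=\inf_{x\in K}p(x).\tag{1.1}$$

Lasserre [16] replaced the monomials of $p$ by moment variables and constrained these by LMIs. The polynomial $p$ then appears only in the linear objective. His results have three limitations.

- The basic relaxation $\mathbb Q$ of $\mathbb P$ leaves a gap unless $p-p^*$ is a sum of squares [16, Theorem 3.2 and Corollary 3.3].
- To close the gap, one must know a ball containing a minimizer. Likewise, $K$ must be compact [16, Theorems 3.4 and 4.2].
- Even then, convergence may be only asymptotic.

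We ask whether a better choice of LMIs could remove these limitations.

Later methods for unbounded problems each give something up. Homogenization [15] requires hypotheses at infinity. Perturbation methods [17] change the objective. Gradient ideals, tentacles and tangency varieties [19, 28, 12] put $p$ into the constraints. There are also known obstructions to particular certificates: Delzell's bad points [8], the absence of uniform denominators [21], and the failure of finitely generated preorderings to contain all nonnegative polynomials when $\dim K\ge3$ [23]. These obstructions do not exclude other LMIs.

The closest work on arbitrary LMIs is due to Scheiderer. If $\dim K\le1$, then in each degree a single LMI is exact [26]. If $\dim K\ge2$, this fails in large degree, and on $\mathbb R^n$ it fails outside Hilbert's cases [27]; see also [9, 5]. These theorems concern the exactness of one LMI, and do not rule out a convergent sequence. Indeed, on $\mathbb R^2$ no LMI is exact for all sextics, yet a finitely convergent sequence exists by [25].

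We determine when such sequences exist. In (i)–(iii), the constraints are independent of $p$.

(i) The relaxation $\mathbb Q$ is optimal in the following sense. For every LMI relaxation on $\mathbb R^n$ and every $p$, the bound for a translate of $p$ is asymptotically at most $\inf\mathbb Q$, as the translate moves to infinity in almost any direction (Theorem 3.1).

(ii) A convergent hierarchy for $\mathbb P$ in degree $2m$ exists exactly when all nonnegative polynomials of that degree in $n-1$ variables are sums of squares (Theorem 3.3). One explicit sextic in three variables receives the bound $-\infty$ from every LMI relaxation with algebraic coefficients (Corollary 3.4).

(iii) We characterize the sets $K$ that admit convergent, or finitely convergent, hierarchies in all degrees (Theorem 4.1).

(iv) Suppose that relaxations on $\mathbb R^n$, $n\ge3$, depend semialgebraically on real parameters, which may be chosen after seeing $p$. Convergence in degree $2m$ then requires at least $\lfloor m/(3n)\rfloor^n$ parameters. For fixed $n$, this is sharp up to a constant factor (Theorem 5.1).

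Two ideas come from [27]. An LMI yields sums of squares from a fixed finite-dimensional space of functions, and magnification at a generic point turns these functions into polynomials. The negative half of Theorem 4.1(a) is a short step from that argument. For the other negative results we magnify at infinity, which requires estimates that are uniform as the function space degenerates (Lemma 2.2). The positive results rest on [24, 25].

Section 2 contains the definitions and the limiting argument. Sections 3 and 4 treat $\mathbb P$ and $\mathbb P_K$, and section 5 treats relaxations with parameters.

## 2. Notation and preliminary results

Let $\mathcal A_d$ be the space of polynomials of degree at most $d$. Put $v(x):=(x^\alpha)_{|\alpha|\le d}$ and $\langle p,y\rangle:=\sum_\alpha p_\alpha y_\alpha$. An *LMI relaxation* of degree $d$ on $K$ is a set

$$R=\{y \mid y_0=1,\ A(y,\xi)\succeq0\text{ for some }\xi\}\tag{2.1}$$

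that contains $v(x)$ for every $x\in K$. Here $A$ is a real symmetric matrix depending affinely on $y$ and on finitely many auxiliary variables $\xi$. The order of $A$ is the *size* of $R$. The associated bound is

$$\rho_R(p):=\inf_{y\in R}\langle p,y\rangle\le p_K^*.$$

A *hierarchy* is any sequence $(R_N)$ of LMI relaxations of the same degree on $K$, with bounds $\rho_N$. It is *convergent* if $\sup_N\rho_N(p)=p_K^*$ for all $p\in\mathcal A_d$. It is *finitely convergent* if for each $p\in\mathcal A_d$ some $\rho_N(p)$ equals $p_K^*$. We impose no nesting, computability or size restriction.

The relaxations of [16] have the form (2.1). In particular, $\mathbb Q$ requires the moment matrix to be positive semidefinite. It is strictly feasible [16, proof of Proposition 3.1], so its value is

$$p^{\rm sos}:=\sup\{\lambda\mid p-\lambda\text{ is a sum of squares of polynomials}\}.$$

The definition also covers methods based on certificates. Let $\mathcal C\subseteq\mathcal A_d$ be a projection of a spectrahedron whose elements are nonnegative on $K$. Polars of projected spectrahedra are projected spectrahedra (see [10]). Hence

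$$R(\mathcal C):=\{y\mid y_0=1,\ \langle g,y\rangle\ge0\text{ for all }g\in\mathcal C\}\tag{2.2}$$

is an LMI relaxation, and its bound is at least $\lambda$ whenever $p-\lambda\in\mathcal C$. Fixed denominators, changes of variables and subdivisions of $K$ are thus all allowed.

We use standard facts about semialgebraic sets [3, 29]: quantifier elimination, cylindrical decomposition, semialgebraic choice, generic smoothness, and the formula for the dimension of fibers. A semialgebraic subset of $\mathbb R^k$ has empty interior if and only if it has dimension less than $k$, if and only if it has measure zero. A *box* is a product of nonempty bounded open intervals.

The following factorization is known [11, 27, 9]. We include the proof because we need it with parameters.

**PROPOSITION 2.1.** *For every LMI relaxation $R$ on $K$ there are semialgebraic functions $\phi_1,\dots,\phi_r:K\to\mathbb R$ with the following property. Whenever $\rho_R(p)\ge\lambda$, the restriction of $p-\lambda$ to $K$ is a sum of $r$ squares of linear combinations of the $\phi_i$. If the coefficients of $A$ depend semialgebraically on a parameter $\theta$, the $\phi_i$ can be chosen semialgebraic in $(\theta,x)$.*

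*Proof.* Choose $\xi(x)$ semialgebraically, jointly with $\theta$ if it is present, so that $A(v(x),\xi(x))\succeq0$. Let $F(x)$ be the positive semidefinite square root of this matrix. Take as $\phi_i$ the constant $1$ and the entries of $F$.

Let $S:=\{(y,\xi)\mid y_0=1,\ A(y,\xi)\succeq0\}$, and let $\eta$ be a relative interior point of $S$. The kernel of $A(\eta)$ is annihilated by $A$ at every point of $S$, hence on the affine hull of $S$. On that hull, the LMI restricted to the range of $A(\eta)$ is strictly feasible. Semidefinite duality therefore gives $Z\succeq0$ and $c\ge0$ with

$$\langle p,y\rangle-\lambda=\operatorname{trace}(ZA(y,\xi))+c\quad\text{on }S.$$

Thus $p(x)-\lambda=\|Z^{1/2}F(x)\|_F^2+c$ on $K$. This is a positive semidefinite quadratic form in the $\phi_i$, hence a sum of $r$ squares. ∎

A *chart* is a semialgebraic map $\Gamma:U\times(0,1)\to K$, where $U\subset\mathbb R^k$ is a box. Given $R$ and $\Gamma$, let $V_w$ be the span of the functions $u\mapsto\phi_i(\Gamma(u,w))$.

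For an integer $\ell\ge1$, call $a\in U$ *$\ell$-regular* if there are a box $B$ with $a\in B\subseteq U$ and constants $w_0,C>0$ such that the following holds. For $0<w<w_0$, every $\psi\in V_w$ with $|\psi|\le1$ on $U$ is of class $C^{\ell+1}$ on $B$, and its derivatives of order $\ell+1$ are bounded by $C$ on $B$.

**LEMMA 2.2.** *The points that are not $\ell$-regular form a semialgebraic set of dimension less than $k$. If $R$ and $\Gamma$ depend semialgebraically on parameters, these sets form a semialgebraic family.*

*Proof.* Regularity is a first-order condition on $a$ and the parameters. It therefore suffices to find a regular point in every box $B\subseteq U$.

Call $B\times(0,w_0)$ a *slab*. To *shrink* it is to pass to a smaller box and a smaller $w_0$. A cylindrical decomposition with $w$ as last coordinate shows:

$(*)$ Given a semialgebraic set $Z$, any slab can be shrunk so that it lies in $Z$ or is disjoint from $Z$.

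For each $w$, the bounded functions in $V_w$ form a normed space of dimension at most $r$ under the supremum norm. Take an Auerbach basis and pad it with zeros. This gives $b_1,\dots,b_r\in V_w$, bounded by $1$, such that each $\psi\in V_w$ bounded by $1$ equals $\sum c_ib_i$ with $|c_i|\le1$. These are first-order conditions on the coefficients of the $b_i$. We may thus choose the $b_i(u,w)$ semialgebraic in $(u,w)$. By generic smoothness and $(*)$, they are of class $C^{\ell+1}$ on a slab over a subbox of $B$.

We claim that if a semialgebraic function $b$ is bounded and $C^1$ on a slab, then $h:=\partial b/\partial u_j$ is bounded on a smaller slab. By $(*)$, we may assume that $h$ does not change sign. The limit

$$h_0(u):=\lim_{w\downarrow0}|h(u,w)|\in[0,\infty]$$

exists for each $u$, by semialgebraicity. On each segment parallel to the $j$th axis, the integral of $|h(\cdot,w)|$ is at most $2\sup|b|$. By Fatou's lemma, $h_0$ is finite almost everywhere. So for some integer $C$, the semialgebraic set $\{h_0<C\}$ has positive measure and contains a box. Over this box, apply $(*)$ to $\{|h|<C\}$. The disjoint alternative is impossible, which proves the claim.

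Apply the claim finitely many times. We obtain a slab on which all $u$-derivatives of the $b_i$ up to order $\ell+1$ are bounded. Every point of its base is $\ell$-regular. ∎

**PROPOSITION 2.3.** *Let $a$ be $\ell$-regular for $R$ and $\Gamma$. Let $p_\nu\in\mathcal A_d$ satisfy $\rho_R(p_\nu)\ge\lambda$, let $w_\nu\downarrow0$ and $c_\nu>0$, and put*

$$P_\nu(u):=c_\nu\,[\,p_\nu(\Gamma(u,w_\nu))-\lambda\,].$$

*Assume that the $P_\nu$ are uniformly bounded on $U$. Assume also that, for some $u_\nu\to a$, $\delta_\nu\downarrow0$ and $\epsilon_\nu\ge\delta_\nu^{2\ell}$,*

$$\epsilon_\nu^{-1}P_\nu(u_\nu+\delta_\nu X)\to f(X)\quad\text{locally uniformly on }\mathbb R^k.\tag{2.3}$$

*Then $f$ is a sum of squares of polynomials.*

*Proof.* By Proposition 2.1, $P_\nu=\sum_{i=1}^r\psi_{\nu i}^2$ with $\psi_{\nu i}\in V_{w_\nu}$. The $\psi_{\nu i}$ are uniformly bounded on $U$. For large $\nu$, their derivatives of order $\ell+1$ are therefore uniformly bounded near $a$. Put

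$$\Psi_{\nu i}(X):=\epsilon_\nu^{-1/2}\psi_{\nu i}(u_\nu+\delta_\nu X),$$

and let $T_{\nu i}$ be its Taylor polynomial of degree $\ell$ at $0$. On any fixed ball,

$$|\Psi_{\nu i}-T_{\nu i}|=O(\epsilon_\nu^{-1/2}\delta_\nu^{\ell+1})=O(\delta_\nu).$$

By (2.3), the $\Psi_{\nu i}$ are uniformly bounded on the unit ball for large $\nu$, and hence so are the $T_{\nu i}$. Along a subsequence, the $T_{\nu i}$ converge to polynomials $T_i$. Then $f=\sum_iT_i^2$. ∎

We will apply this to two classical polynomials, due to Motzkin and to Choi and Lam [6]:

$$\mathsf M:=X_1^2X_2^2(X_1^2+X_2^2-1),\qquad \mathsf C:=X_1^2X_2^2+X_2^2X_3^2+X_3^2X_1^2-4X_1X_2X_3.$$

The first is Example 3 of [16]. They attain their minima, which are $-1/27$ and $-1$, and

$$\mathsf M^{\rm sos}=\mathsf C^{\rm sos}=-\infty.\tag{2.4}$$

To see (2.4), consider Newton polytopes. In a representation of $\mathsf M-\lambda$ as a sum of squares, the squared polynomials involve only $1,X_1X_2,X_1^2X_2,X_1X_2^2$. The coefficient of $X_1^2X_2^2$ would then be nonnegative. For $\mathsf C-\lambda$ they involve only $1,X_1X_2,X_2X_3,X_3X_1$, so $X_1X_2X_3$ could not occur.

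## 3. Unconstrained global optimization

Throughout this section, $K=\mathbb R^n$ and $d=2m\ge2$. We begin with a single relaxation.

**THEOREM 3.1.** *Let $R$ be an LMI relaxation of degree $2m$ on $\mathbb R^n$. For all $a\in\mathbb R^n$ outside a null set depending only on $R$, and for all $p\in\mathcal A_{2m}$,*

$$\limsup_{t\to+\infty}\ \rho_R\big(p(\cdot-ta)\big)\le p^{\rm sos}.\tag{3.1}$$

*Consequently, for every $p\in\mathcal A_{2m}$,*

$$\max_R\ \inf_{b\in\mathbb R^n}\rho_R\big(p(\cdot-b)\big)=p^{\rm sos},\tag{3.2}$$

*and the maximum is attained by $\mathbb Q$.*

*Proof.* Use the charts $\Gamma(u,w):=u/w$ on the boxes $(-L,L)^n$, $L\in\mathbb N$. By Lemma 2.2, almost every $a$ is $m$-regular for one of them. Fix such an $a$.

Let $\lambda$ be smaller than the left side of (3.1). Choose $t_\nu\uparrow\infty$ with $\rho_R(p(\cdot-t_\nu a))\ge\lambda$, and put $w_\nu:=1/t_\nu$. The functions

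$$P_\nu(u):=w_\nu^{2m}\,\big[\,p\big((u-a)/w_\nu\big)-\lambda\,\big]\tag{3.3}$$

are uniformly bounded on the box, and $w_\nu^{-2m}P_\nu(a+w_\nu X)=p(X)-\lambda$. By Proposition 2.3, $p-\lambda$ is a sum of squares. This proves (3.1). Since $p^{\rm sos}$ is invariant under translation, (3.2) follows. ∎

In particular, $\mathbb Q$ is the strongest LMI relaxation whose bound does not depend on the choice of origin.

A hierarchy might still handle each translate at some order. One additional variable prevents this, because it lets a single polynomial contain a whole ray of translates. Write points of $\mathbb R^n$ as $(x,z)\in\mathbb R^{n-1}\times\mathbb R$. For a polynomial $f$ in $n-1$ variables and $a\in\mathbb R^{n-1}$, put

$$f_a(x,z):=f(x-az).$$

**THEOREM 3.2.** *Let $n\ge2$, and let $(R_N)$ be a hierarchy of degree $2m$ on $\mathbb R^n$. For almost every $a\in\mathbb R^{n-1}$, the inequality*

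$$\sup_N\rho_N(f_a)\le f^{\rm sos}$$

*holds simultaneously for all $f$ of degree at most $2m$.*

*Proof.* Use the charts

$$\Gamma(u,w):=(u/w,\,1/w),\qquad u\in(-L,L)^{n-1}.\tag{3.4}$$

There are countably many pairs $(N,L)$. So for almost every $a$ there is an $L$ for which $a$ is $m$-regular for every $R_N$. Suppose that $\rho_N(f_a)\ge\lambda$. Since $f_a(\Gamma(u,w))=f((u-a)/w)$, Proposition 2.3 applies to (3.3), with $f$ in place of $p$ and any $w_\nu\downarrow0$. Hence $f-\lambda$ is a sum of squares. ∎

We can now decide when the ball in [16, Theorem 3.4] can be dispensed with.

**THEOREM 3.3.**

(a) *If $n\le2$, $m=1$, or $(n,2m)=(3,4)$, there is a finitely convergent hierarchy of degree $2m$ on $\mathbb R^n$.*

(b) *In all other cases, for every hierarchy of degree $2m$ on $\mathbb R^n$ there is a $p\in\mathcal A_{2m}$ that attains its minimum and satisfies $\rho_N(p)=-\infty$ for all $N$.*

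The proof of (a) uses four published results.

- **(S1)** On a nonsingular affine surface $W$ over $\mathbb R$ with $W(\mathbb R)$ compact, every nonnegative element of $\mathbb R[W]$ is a sum of squares [25].
- **(S2)** Let $W$ be an affine variety over $\mathbb R$ with $W(\mathbb R)$ compact. Let $F\in\mathbb R[W]$ be nonnegative with finitely many real zeros. If $F$ is a sum of squares in the completed local ring at each of them, then it is a sum of squares in $\mathbb R[W]$ [24].
- **(CLR)** A nonnegative quartic form in four variables with infinitely many real projective zeros is a sum of squares [7].
- **(BR)** A nonnegative real analytic germ in two variables is a sum of squares of analytic germs [4].

*Proof.* (b) Either $n\ge3$ and $m\ge3$, or $n\ge4$ and $m\ge2$. Apply Theorem 3.2 to $\mathsf M$ in the first case and to $\mathsf C$ in the second, viewed as polynomials in $n-1$ variables. Then use (2.4).

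(a) Let $\mathcal C_N$ consist of those $g\in\mathcal A_{2m}$ whose homogenization of degree $2m$ agrees on the sphere $S^n$ with a sum of squares of polynomials of degree at most $N$. This set is a projected spectrahedron of nonnegative polynomials. By (2.2), it suffices to show that every nonnegative form $F$ of degree $2m$ in $n+1$ variables is a sum of squares on $S^n$.

For $n=1$ or $m=1$ this is classical, and for $n=2$ it is (S1).

Let $(n,2m)=(3,4)$. By (CLR), we may assume that $F$ has finitely many zeros on $S^3$. We check the local condition in (S2). Rotate a given zero to $(0,0,0,1)$. Then

$$F=x_4^2F_2+x_4F_3+F_4,$$

where $F_j$ is a form of degree $j$ in $x_1,x_2,x_3$.

If $F_2=0$, nonnegativity forces $F_3=0$. In that case $F=F_4$ is a sum of squares by Hilbert's theorem on ternary quartics [13].

Otherwise put $f:=F(\cdot,1)$. After a rotation, $\partial_1^2f(0)>0$. Near the origin, solve $\partial_1f=0$ as $x_1=\chi(x_2,x_3)$ with $\chi$ analytic. Taylor's formula gives

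$$f=f(\chi,x_2,x_3)+(x_1-\chi)^2\,g,$$

with $g$ analytic and $g(0)>0$. The first term is a sum of squares by (BR), and the second is a square. On the sphere, $F=x_4^4f(x_1/x_4,x_2/x_4,x_3/x_4)$ near the zero. So $F$ is a sum of squares of analytic germs there, and (S2) applies. ∎

No fixed countable set of objectives can witness (b) for all hierarchies, since one could devote a relaxation $\{y\mid y_0=1,\ \langle p,y\rangle\ge p^*\}$ to each objective. The examples can nevertheless be made explicit, and they have a quantitative version with integer data.

**COROLLARY 3.4.** *Let $R$ be an LMI relaxation of degree $6$ on $\mathbb R^3$, of size $\sigma\ge2$.*

(a) *If the coefficients of $A$ are algebraic numbers, then the sextic*

$$p(x_1,x_2,z):=\mathsf M\big(x_1-\mathrm e\,z,\ x_2-\mathrm e^{\sqrt2}z\big),$$

*whose minimum is $-1/27$, satisfies $\rho_R(p)=-\infty$.*

(b) *For arbitrary real coefficients of $A$, there is a sextic $p$ with minimum $-1/27$ and $\rho_R(p)=-\infty$ whose coefficients are integers of $O(\sigma^2\log\sigma)$ bits.*

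*Proof.* By Theorem 3.2, the set $Z:=\{a\in\mathbb R^2\mid\rho_R(\mathsf M_a)>-\infty\}$ is null. It is defined by the formula

$$\exists\lambda\ \forall(y,\xi):\quad \big(y_0=1\text{ and }A(y,\xi)\succeq0\big)\ \Rightarrow\ \langle\mathsf M_a,y\rangle\ge\lambda.$$

Eliminate the quantifiers, and let $H(a)$ be the product of the nonzero polynomials in the resulting formula. A point of $Z$ with $H\neq0$ would be interior to $Z$. Hence $H$ vanishes on $Z$.

In case (a), $H$ can be taken with algebraic coefficients. The numbers $\mathrm e$ and $\mathrm e^{\sqrt2}$ are algebraically independent by the Lindemann–Weierstrass theorem, so $(\mathrm e,\mathrm e^{\sqrt2})\notin Z$.

For (b), we may assume that the matrices multiplying the variables $\xi$ are linearly independent. There are then $O(\sigma^2)$ quantified variables. The condition $A\succeq0$ amounts to $\sigma$ sign conditions of degree at most $\sigma$, on the coefficients of the characteristic polynomial.

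Consider a formula with boundedly many quantifier blocks and free variables, $\nu$ quantified variables, and $s$ polynomials of degree at most $D\ge2$. Quantifier elimination produces $(sD)^{O(\nu)}$ polynomials of degree $D^{O(\nu)}$ [1]. Thus $\deg H\le\sigma^{O(\sigma^2)}$. Some $a\in\{0,\dots,\deg H\}^2$ has $H(a)\ne0$, and we take $p=\mathsf M_a$. ∎

The next two examples show that the obstruction survives coercivity and even strong convexity. In each, a hierarchy of the stated degree is given. We choose $a$ to be $\ell$-regular for all its members and one chart (3.4).

*Example 1.* On $\mathbb R^3$, in degree $8$, let

$$p(x,z):=z^2\big(\mathsf M(x-az)+1\big)+\|x\|^2+z^2.$$

Then $p\ge\|x\|^2+z^2$. So $p$ is coercive, and the origin is its unique minimizer and is nondegenerate. With a ball constraint, Lasserre's hierarchy therefore converges finitely [18].

Suppose that $\rho_N(p)\ge\lambda$. The functions $P_w:=w^8[p\circ\Gamma(\cdot,w)-\lambda]$ are uniformly bounded, and

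$$w^{-6}P_w(a+wX)\to\mathsf M(X)+2+\|a\|^2.$$

Proposition 2.3 with $\ell=3$ contradicts (2.4). Hence $\rho_N(p)=-\infty$ for all $N$.

*Example 2.* Convex forms that are not sums of squares exist [2], and Saunderson [22] gives such a quartic $F$ in $272$ variables. The quartic

$$p(x,z):=F(x-az)+\|x\|^2+z^2$$

is strongly convex on $\mathbb R^{273}$. Here

$$P_w(u):=w^4[p(\Gamma(u,w))-\lambda]=F(u-a)+O(w^2)$$

uniformly on the box, so $w^{-1}P_w(a+w^{1/4}X)\to F(X)$. Proposition 2.3 with $\ell=2$ again gives $\rho_N(p)=-\infty$ for all $N$.

## 4. Constrained case

Now let $K\subseteq\mathbb R^n$ be any nonempty semialgebraic set. It need not be closed, basic or nonsingular.

**THEOREM 4.1.**

(a) *Finitely convergent hierarchies on $K$ exist in all degrees if and only if $\dim K\le2$. If $\dim K\ge3$, none exists in any degree $d\ge6$.*

(b) *Convergent hierarchies on $K$ exist in all degrees if and only if $\dim(K\setminus B)\le2$ for some ball $B$. Otherwise there is a $d_0$ with the following property. For every hierarchy of degree $d\ge d_0$, some $p\in\mathcal A_d$ attains its minimum on $K$ and has $\rho_N(p)=-\infty$ for all $N$.*

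We need two geometric lemmas. The first is a standard consequence of resolution of singularities.

**LEMMA 4.2.** *A compact semialgebraic set $Z$ of dimension at most two is a finite union of sets $\pi_i(W_i(\mathbb R))$. Here each $W_i$ is a nonsingular affine surface over $\mathbb R$ with $W_i(\mathbb R)$ compact, and each $\pi_i$ is a morphism to affine space.*

*Proof.* By the finiteness theorem [3, Theorem 2.7.2], $Z$ is a finite union of sets $\{t\mid g_j(t)\ge0\text{ for all }j\}$. Each is the image, with finite fibers, of the compact real algebraic set $\{(t,\tau)\mid\tau_j^2=g_j(t)\text{ for all }j\}$. It thus suffices to treat compact real algebraic sets of dimension at most two. We use induction on the dimension.

Let $Y$ be an irreducible component of the Zariski closure of such a set. By [14], there is a projective birational morphism $W\to Y$, with $W$ nonsingular, that is an isomorphism over the nonsingular locus. Then $W(\mathbb R)$ is compact. Its image lies in $Y(\mathbb R)$ and contains all nonsingular real points. The singular real points are covered by induction.

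Write the quasi-projective variety $W$ as $\overline W\setminus\{f_1=\dots=f_s=0\}$, with $\overline W$ projective and the $f_j$ real forms of a common positive degree. The open subset $\overline W\setminus\{\sum f_j^2=0\}$ of $W$ is affine and has the same real points. If its dimension is less than two, take its product with one or two circles. ∎

**LEMMA 4.3.** *Suppose that $\dim(K\setminus B)\ge3$ for every ball $B$. Then there are polynomials $h_1,h_2$ and a number $z_0>0$ such that the image of $K$ under $x\mapsto(h_1(x),h_2(x),\|x\|^2)$ contains $(-1,1)^2\times(z_0,\infty)$.*

*Proof.* Put $K_z:=\{x\in K\mid\|x\|^2=z\}$. The semialgebraic set of $z$ with $\dim K_z\ge2$ is unbounded. Hence, for some pair of coordinates, say $(x_1,x_2)$, the projection of $K_z$ has nonempty interior for all large $z$. By semialgebraic choice, this projection contains a product $I_1(z)\times I_2(z)$ of open intervals with semialgebraic endpoints. Let $c_i(z)$ be the midpoint of $I_i(z)$.

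Choose a nonzero polynomial $H_i(T,z)$, of least degree in $T$, such that $H_i(c_i(z),z)=0$ for all large $z$. By minimality, the semialgebraic function $\partial_TH_i(c_i(z),z)$ is not eventually zero, so it is eventually nonzero.

The image of $I_i(z)$ under $H_i(\cdot,z)$ therefore contains an interval centered at $0$, whose radius is a positive semialgebraic function of $z$. For some integer $L\ge0$, both radii exceed $z^{-L}$ for all large $z$. Take $h_i(x):=\|x\|^{2L}H_i(x_i,\|x\|^2)$. ∎

*Proof of Theorem 4.1.* (a) *If part.* Map $K$ into $S^n$ by the inverse of the stereographic projection $(t,t_0)\mapsto t/(1-t_0)$. The closure $Z$ of the image is compact and has dimension at most two. For $g\in\mathcal A_d$, the polynomial

$$\tilde g(t,t_0):=(1-t_0)^d\,g\big(t/(1-t_0)\big)$$

depends linearly on $g$. It is nonnegative on $Z$ exactly when $g$ is nonnegative on $K$.

Take $W_i,\pi_i$ from Lemma 4.2, and exhaust each $\mathbb R[W_i]$ by an increasing sequence of finite-dimensional subspaces $E_{iN}$. Let $\mathcal C_N$ consist of those $g\in\mathcal A_d$ for which every $\tilde g\circ\pi_i$ is a sum of squares of elements of $E_{iN}$. Each $\mathcal C_N$ is a projected spectrahedron. By (S1), their union is the set of all $g\in\mathcal A_d$ that are nonnegative on $K$. So the hierarchy $R(\mathcal C_N)$ is finitely convergent.

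(a) *Only if part.* If $\dim K\ge3$, the projection of $K$ onto some three coordinates, say the first three, contains a box $U$. Let $\Gamma(u,w)$ be a semialgebraic section of this projection, independent of $w$. The form

$$\widehat{\mathsf M}(X):=X_1^2X_2^2(X_1^2+X_2^2-X_3^2)+X_3^6/27$$

is nonnegative, and by (2.4) it is not a sum of squares.

Given a hierarchy, choose $a\in U$ that is $3$-regular for all its members, and put $p(x):=\widehat{\mathsf M}(x_1-a_1,x_2-a_2,x_3-a_3)$. Then $p_K^*=0$. If $\rho_N(p)=0$, Proposition 2.3 applies with $P_\nu(u)=\widehat{\mathsf M}(u-a)$, $u_\nu=a$ and $\epsilon_\nu=\delta_\nu^6$. It makes $\widehat{\mathsf M}$ a sum of squares, a contradiction.

(b) *If part.* Construct $\mathcal C_N$ as above for $K\setminus B$. Write the closure of $K\cap B$ as a finite union of basic closed sets, and add a redundant ball constraint to the description of each. Let $\mathcal C_N'$ consist of those $g\in\mathcal A_d$ that have, on each of these sets, a representation $\sigma_0+\sum_j\sigma_jg_j$. Here the $g_j$ are the defining polynomials and the $\sigma_j$ are sums of squares of degree at most $2N$.

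If $\lambda<p_K^*$, then $p-\lambda\in\mathcal C_N\cap\mathcal C_N'$ for large $N$, by part (a) and Putinar's theorem [20]. Thus $R(\mathcal C_N\cap\mathcal C_N')$ is a convergent hierarchy.

(b) *Only if part.* Take $h=(h_1,h_2)$ and $z_0$ from Lemma 4.3. Choose a chart on $U=(-1,1)^2$ with $h(\Gamma(u,w))=u$ and $\|\Gamma(u,w)\|^2=z_0/w$. For $a\in U$, put

$$p(x):=\mathsf M\big(z_0^{-1}\|x\|^2\,(h(x)-a)\big).$$

Its degree is at most some $d_0$ independent of $a$, and $p(\Gamma(u,w))=\mathsf M((u-a)/w)$. In particular, $p$ attains its minimum $-1/27$ on $K$.

Choose $a$ that is $3$-regular for all members of the hierarchy. If $\rho_N(p)\ge\lambda$, Proposition 2.3 applied as in (3.3) makes $\mathsf M-\lambda$ a sum of squares. This contradicts (2.4). ∎

**REMARK 4.4.** Together with [26, 27], Theorem 4.1 gives the best behavior achievable in all degrees.

| Set $K$ | Best possible behavior |
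|---|---|
| $\dim K\le1$ | one exact LMI in each degree |
| $\dim K=2$ | finite convergence |
| $\dim K\ge3$, and dimension at most two outside a ball | asymptotic convergence |
| all other $K$ | no convergence |

## 5. Relaxations tuned to the objective

The examples of section 3 depend on a single direction $a$. One could hope to defeat them by adapting the coordinates, or a denominator, to $p$. We now allow this.

A *$\kappa$-parameter hierarchy* consists of semialgebraic sets $\Theta_N\subseteq\mathbb R^\kappa$ and LMI relaxations $R_{N,\theta}$ on $\mathbb R^n$, for $N\in\mathbb N$ and $\theta\in\Theta_N$. For each $N$, the matrix $A$ has a fixed format and its coefficients are semialgebraic functions of $\theta$. Every $R_{N,\theta}$ must contain all the vectors $v(x)$. The hierarchy is *convergent* if $\sup_{N,\theta}\rho_{N,\theta}(p)=p^*$ for all $p\in\mathcal A_{2m}$. Thus $\theta$ may be chosen with full knowledge of $p$, and afresh at each order.

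**THEOREM 5.1.** *Let $n\ge3$ and $\kappa<\lfloor m/(3n)\rfloor^n$. For every $\kappa$-parameter hierarchy of degree $2m$ on $\mathbb R^n$, there is a $p\in\mathcal A_{2m}$ that attains its minimum and satisfies*

$$\rho_{N,\theta}(p)=-\infty\quad\text{for all }N\text{ and all }\theta\in\Theta_N.$$

*On the other hand, a convergent hierarchy with $\binom{n+2m}{n}$ parameters exists. For fixed $n\ge3$, the least number of parameters is therefore of order $m^n$ as $m\to\infty$.*

*Proof.* For the upper bound, let $\theta$ range over the nonnegative $g\in\mathcal A_{2m}$, and use the relaxation $\{y\mid y_0=1,\ \langle g,y\rangle\ge0\}$. When $p^*$ is finite, the choice $g=p-p^*$ is exact.

For the lower bound, put $q:=\lfloor m/(3n)\rfloor\ge1$. We construct polynomials with $q^{n-1}$ valleys running to infinity, each with $q$ free Taylor coefficients in $\mathbb R^2$. A relaxation with a finite bound must be irregular at all $q^n$ of these coefficients.

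(i) *The polynomials.* Write points of $\mathbb R^n$ as $(x,\zeta,z)\in\mathbb R^2\times\mathbb R^{n-3}\times\mathbb R$. Let $\omega(t):=\prod_{i=1}^q(t-i)$. Let $G$ be a pair of polynomials in $(x,\zeta,w)$, of degree less than $q$ in each of these $n$ variables. Such pairs form a space of dimension $2q^n$. Put

$$F_G(x,\zeta,w):=(\omega(x_1),\omega(x_2))+G(x,\zeta,w),$$

$$p_G(x,\zeta,z):=\mathsf M\big(z^qF_G(x,\zeta,1/z)\big).$$

The components of $z^qF_G(x,\zeta,1/z)$ are polynomials of degree at most $nq$. Hence $\deg p_G\le6nq\le2m$.

Let $\iota=(\iota',\iota'')\in\{1,\dots,q\}^2\times\{1,\dots,q\}^{n-3}$. For small $G$, the implicit function theorem gives an analytic curve near $\iota'$,

$$\gamma_\iota(w)=\sum_{j\ge0}a_{\iota j}w^j,\qquad F_G(\gamma_\iota(w),\iota'',w)=0.$$

The matrix $J_\iota:=\partial_xF_G(a_{\iota0},\iota'',0)$ is invertible. So for all small $w$, the image of $F_G(\cdot,\iota'',w)$ contains a fixed neighborhood of $0$. In particular it contains $w^qX^*$, where $X^*$ minimizes $\mathsf M$. Thus $p_G$ attains its minimum $-1/27$.

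(ii) *The coefficients are free.* At $G=0$, the derivative of $\gamma_\iota(w)$ in a direction $\dot G$ is

$$-\operatorname{diag}\big(\omega'(\iota_1),\omega'(\iota_2)\big)^{-1}\,\dot G(\iota,w).$$

If its coefficients of order less than $q$ vanish for all $\iota$, then $\dot G=0$ by interpolation on the grid. The map

$$G\mapsto\mathbf a:=(a_{\iota j})_{\iota,\ 0\le j<q}\in\mathbb R^{2q^n}$$

is therefore a local diffeomorphism at $0$. As $G$ ranges over a small neighborhood of $0$, the vector $\mathbf a$ fills an open set $\Omega$. We may assume that all its components $a_{\iota j}$ lie in $U:=(-q-1,q+1)^2$.

(iii) *A finite bound forces irregularity.* For each $\iota$ and $0\le j<q$, define a chart on $U$ by

$$\Gamma_{\iota j}(u,w):=\Big(\sum_{i<j}a_{\iota i}w^i+w^ju,\ \ \iota'',\ \ 1/w\Big).$$

It depends on $\mathbf a$ only through the $a_{\iota i}$ with $i<j$. Let $R$ be a relaxation with $\rho_R(p_G)\ge\lambda$ for some real $\lambda$. We claim that $a_{\iota j}$ is not $3q$-regular for $R$ and $\Gamma_{\iota j}$.

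The functions $P_w(u):=w^{6q}[p_G(\Gamma_{\iota j}(u,w))-\lambda]$ are uniformly bounded on $U$. Put

$$u_w:=w^{-j}\Big(\gamma_\iota(w)-\sum_{i<j}a_{\iota i}w^i\Big),\qquad\delta_w:=w^{q-j}.$$

Then $u_w\to a_{\iota j}$, and the $x$-component of $\Gamma_{\iota j}(u_w+\delta_wX,w)$ is $\gamma_\iota(w)+w^qX$. It follows that

$$w^{-6q}P_w(u_w+\delta_wX)\to\mathsf M(J_\iota X)-\lambda$$

locally uniformly. Moreover $w^{6q}\ge\delta_w^{6q}$. If $a_{\iota j}$ were $3q$-regular, Proposition 2.3 would make $\mathsf M(J_\iota X)-\lambda$ a sum of squares. Since $J_\iota$ is invertible, this contradicts (2.4).

(iv) *Dimension count.* Fix $N$. Let $\mathcal B_N$ be the set of $(\theta,\mathbf a)\in\Theta_N\times U^{q^n}$ such that, for all $\iota$ and $j$, the point $a_{\iota j}$ is not $3q$-regular for $R_{N,\theta}$ and $\Gamma_{\iota j}$. By Lemma 2.2, this set is semialgebraic.

Order the components of $\mathbf a$ by increasing $j$. Once $\theta$ and the earlier components are fixed, each $a_{\iota j}$ is confined to a set of dimension at most one. Hence

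$$\dim\mathcal B_N\le\kappa+q^n<2q^n.$$

The projections of the sets $\mathcal B_N$ to the $\mathbf a$-space are therefore null, and some $\mathbf a\in\Omega$ avoids all of them. By (iii), the corresponding $p_G$ has $\rho_{N,\theta}(p_G)=-\infty$ for all $N$ and $\theta$. ∎

For fixed $n\ge3$ and large $m$, the number of parameters must thus be at least a fixed fraction of the number of coefficients of $p$. For $n\le2$, no parameter is needed.

## 6. Conclusion

Among LMI relaxations whose constraints are independent of the objective, the three limitations of [16] are unavoidable to a precisely determined extent. The bound of $\mathbb Q$ cannot be improved uniformly over translates. Outside the cases of Theorem 3.3(a), no hierarchy converges on all of $\mathbb R^n$. On sets of dimension at least three, no hierarchy converges finitely for all sextics.

These results do not apply to methods that discard feasible points using knowledge of $p$, or to approximations that are not lower bounds. They show that, in the negative cases, a generally convergent method has to leave the framework of section 2. We leave open the exact number of parameters in Theorem 5.1, and the least degree at which the obstructions of Theorem 4.1 appear for a given $K$.
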